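# An exact order barrier for PBDW state estimation of the thermal block with equispaced sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a stable linear method, such as the Adaptive Parametrized-Background Data-Weak (APBDW) method with fixed hyper-parameters, can converge on the two-dimensional thermal block problem. The conductivities are unknown, with contrast at most $\rho$, and the boundary data are unknown but bounded. The $M$ sensors form a grid of spacing $h$ on an interior square, where the error is measured in $L^2$. Backgrounds of dimension $O(\log^2M)$ approximate this model to any prescribed algebraic order. Nevertheless, there is a finite number $s_\rho$, given by a harmonic measure, such that order $h^s$ is attained stably for $s<s_\rho$ and forces polynomial noise amplification for $s>s_\rho$. For unrestricted contrast, $s_\rho=\pi/2$, and we find the exact exponent of the best linear error for every root-mean-square noise level $h^s$. Nonlinear least squares over the model has no such barrier.

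**Résumé.** Nous déterminons l'ordre critique de convergence $L^2$ des méthodes linéaires stables d'estimation d'état pour le bloc thermique, avec capteurs équidistants dans un carré intérieur, conductivités inconnues et données au bord bornées inconnues. Cet ordre s'exprime par une mesure harmonique et vaut $\pi/2$ lorsque le contraste est arbitraire. Les moindres carrés non linéaires échappent à cette barrière.

**Mathematics Subject Classification.** 41A25, 65N21, 30C85, 93E24.

**Keywords and phrases:** variational data assimilation; model order reduction; corner singularities; optimal recovery.

## 1. Introduction

In state estimation, a field $u^{true}$ is reconstructed from $M$ measurements with the help of a mathematical model. The Parametrized-Background Data-Weak (PBDW) approach of Maday et al. [13] replaces the solution manifold of the model by a linear background space $\mathcal Z_N$, so that the estimate depends linearly on the data. Taddei [17] extended the approach to noisy pointwise measurements. For perfect data, his bound for the resulting adaptive method (APBDW) is a product of three factors: a rate in $M$, the best-fit error of $\mathcal Z_N$, and a stability constant $C_{N,\mathcal X_M}$.

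Two observations in [17] motivate this work. Remark 3.4 there notes that the convergence rates in $M$ and in $N$ multiply if the stability constant is disregarded. Good backgrounds converge very fast, so this suggests that any order in $M$ can be reached by letting $N$ grow slowly. Section 2.6.2 there identifies APBDW as a convex relaxation of the partial spline model, and leaves open what the relaxation costs in accuracy.

We settle both points for the sensor layout of [17], an equispaced grid, and for a version of its thermal block problem. Our version has unknown bounded boundary data in place of a prescribed flux, and it is observed on an interior square. Let $h\simeq M^{-1/2}$ be the grid spacing and $\rho>1$ the largest admissible ratio of conductivities. We prove three results for the $L^2$ error.

1. Stable linear estimation has a finite critical order $s_\rho$, which we identify exactly. APBDW attains every smaller order, and no linear method attains a larger one stably. For the contrast $\rho=5$ used in [17], $2.41<s_\rho<2.72$. For unrestricted contrast, the critical rate is $h^{\pi/2}\simeq M^{-\pi/4}$.
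2. For unrestricted contrast and root-mean-square noise $h^s$, the best linear error is $h^{\Phi(s)+o(1)}$. The function $\Phi$ is elementary, and $\Phi(s)\sim\sqrt{8s/\pi}$ as $s\to\infty$. The growth $\sqrt s$ persists, up to constants, for every $\rho>1$.
3. Nonlinear least squares over the solution manifold has error $O(h^s)$ from the same data. The loss is therefore caused by the relaxation.

Several lines of earlier work are related. Binev et al. [2] proved that PBDW is optimal when only the distance to the background is known. Cohen et al. [4] studied optimal affine recovery maps, whose error depends only on the convex hull of the manifold. The analyses of noise by Gong et al. [9] and of high-contrast diffusion by Cohen et al. [5] give bounds in terms of stability constants, whereas we determine when stability is possible. The usual lower bound for linear methods is the Kolmogorov width of the manifold [6]. Here the width decays faster than any power, so it does not detect the barrier.

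The closest impossibility theorem is that of Platte, Trefethen and Kuijlaars [14], extended in [1]. It concerns analytic functions and still allows stable root-exponential convergence. Our barrier is algebraic and has a different source: the fields contain singularities $r^\lambda$ with unknown exponent $\lambda$. In the variable $\log(1/r)$, recovering them below the grid scale amounts to extrapolating a Laplace transform. Brown and Grabovsky [3] found the sharp exponent $\frac2\pi\arcsin(1/x)$ for extrapolating completely monotone functions from a fixed interval; see also [7, 18]. Their exponent is one term of the function (A.1) below. We also borrow the modulus of continuity of optimal recovery [8], Kellogg's singular solutions [11], Kondrat'ev's use of the Mellin transform [12], maximal-volume selection [10], and Fekete points for Green potentials [16]. To our knowledge, neither the finiteness of $s_\rho$ nor its value was known.

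Section 2 presents the setting, and section 3 states the results. Sections 4 and 5 prove the upper and lower bounds for the critical order. The proof of the error law beyond the barrier is in Appendix A.

## 2. Formulation

### 2.1. Preliminaries

Let $\Omega=(0,1)^2$ and $\Omega^{bk}=(-1,2)^2$, and identify $\mathbb R^2$ with $\mathbb C$. The four lines $x_i=1/3$ and $x_i=2/3$ cut $\Omega^{bk}$ into nine blocks. They meet at four cross points, and $d(x)$ denotes the distance from $x$ to the nearest one.

For $1<\rho\le\infty$, the manifold $\mathcal M_\rho\subset C(\overline\Omega)$ consists of the restrictions of all $u\in H^1_{loc}(\Omega^{bk})$ such that
$$\nabla\cdot(\kappa\nabla u)=0,\qquad |u|\le1\qquad\text{in }\Omega^{bk},$$
for some positive, blockwise constant $\kappa$ with $\max\kappa/\min\kappa\le\rho$. We denote its convex hull by $\mathcal K_\rho$. Both sets are symmetric about $0$.

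For $1/h\in\mathbb N$, the sensors are the $M=(1+1/h)^2$ points of $\mathcal X_M=h\mathbb Z^2\cap\overline\Omega$. The data are $\mathbf y=u^{true}|_{\mathcal X_M}+\mathbf e$, and we write
$$\|\mathbf y\|_M^2=\frac1M\sum_{m=1}^My_m^2 .$$
A function is identified with its vector of sensor values where this causes no confusion. Every sensor either is a cross point or satisfies $d(x_m)\ge h/3$.

All statements are for sufficiently small $h$. The positive constants $C,c$ may depend on $\rho$, $s$ and other fixed parameters. They never depend on $h$, the field or the noise.

### 2.2. APBDW statement and stability

Let $\mathcal Z_N\subset C(\overline\Omega)$ be a finite-dimensional background space. Let $\mathcal U$ be the native space of a continuous kernel $K$, normalized so that $K(x,x)\le1$. For $\xi>0$, the two-field APBDW estimate of [17] is $u^\star_\xi=z^\star_\xi+\eta^\star_\xi$, where
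$$(z^\star_\xi,\eta^\star_\xi)=\arg\min_{(z,\eta)\in\mathcal Z_N\times\mathcal U}\ \xi\|\eta\|_{\mathcal U}^2+\|z+\eta-\mathbf y\|_M^2. \tag{1}$$
We measure the accuracy and the stability of the background by
$$\Delta=\sup_{u\in\mathcal M_\rho}\inf_{z\in\mathcal Z_N}\big(\|u-z\|_{L^2}+\|u-z\|_M\big),\qquad \Lambda=\sup_{z\in\mathcal Z_N\setminus\{0\}}\frac{\|z\|_{L^2}}{\|z\|_M}.$$
Problem (1) is well posed when $\Lambda<\infty$ [17, Proposition 2.8].

A *linear estimator* is a linear map $R:(\mathbb R^M,\|\cdot\|_M)\to L^2(\Omega)$. Its norm $\|R\|$ is its noise amplification. The least-squares fit $R_{\mathcal Z}$ in $\mathcal Z_N$ has norm $\Lambda$. Minimizing (1) in $z$, and comparing with $\eta=0$, gives
$$z^\star_\xi=R_{\mathcal Z}(\mathbf y-\eta^\star_\xi),\qquad \|\eta^\star_\xi\|_\infty\le\min_{z\in\mathcal Z_N}\|\mathbf y-z\|_M\quad\text{for }\xi\ge1. \tag{2}$$

The best linear error and the modulus of continuity are
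$$\mathcal E_\rho(h,\delta)=\inf_{R}\ \sup_{u\in\mathcal M_\rho,\ \|\mathbf e\|_M\le\delta}\|u-R(u+\mathbf e)\|_{L^2},$$
$$\mathfrak m_\rho(h,\delta)=\sup\{\|v\|_{L^2}:\ v\in\mathcal K_\rho,\ \|v\|_M\le\delta\}.$$
By scaling, $\mathfrak m_\rho(h,\delta)$ is unchanged for $\delta>0$ if $\mathcal K_\rho$ is replaced by its uniform closure.

Error bounds for linear estimators and for best approximation extend from $\mathcal M_\rho$ to $\mathcal K_\rho$ by convexity. Taking $\mathbf e=-v$ then gives the first inequality below, and the triangle inequality gives the other two:
$$\mathfrak m_\rho\le\mathcal E_\rho,\qquad \mathfrak m_\rho\le\sup_{u\in\mathcal M_\rho}\|u-Ru\|_{L^2}+\delta\|R\|,\qquad \mathfrak m_\rho\le\Delta+\Lambda(\Delta+\delta). \tag{3}$$

### 2.3. The critical order

For a closed set $F$ in the open right half-plane, let $\omega_F(\zeta)$ be its harmonic measure. This is the probability that planar Brownian motion started at $\zeta$ reaches $F$ before the imaginary axis. We use the following standard facts [15, 16].

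- **(H1)** The function $\omega_F$ is monotone and subadditive in $F$. It is continuous along increasing unions and decreasing intersections of closed sets. A countable set not containing the starting point is almost surely missed.
- **(H2)** Let $\psi$ be subharmonic and bounded above in the half-plane minus $F$. If its boundary values are at most $a_0$ on the axis and $a_1$ on $F$, then $\psi\le a_0(1-\omega_F)+a_1\omega_F$.
- **(H3)** If $F$ is a finite union of compact intervals in $(0,\infty)$, then $\omega_F(\zeta)=\int_F\log\big|\frac{\zeta+\mu}{\zeta-\mu}\big|\,d\nu(\mu)$ for a positive measure $\nu$. In particular, $\omega_F(a+iy)\le\omega_F(a)$.

If $F\subset[1,\infty)$, odd reflection extends $\omega_F$ harmonically to $|\operatorname{Re}\zeta|<1$. We write $\omega_F'(0)$ for its derivative along the real axis. The extensions are uniformly bounded, so this derivative is also continuous along increasing unions.

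We now define
$$b=\frac2\pi\arcsin\frac{\rho-1}{\rho+1},\qquad E_\rho=\bigcup_{k\ge1}[2k-b,\,2k+b],\qquad s_\rho=\frac1{\omega_{E_\rho}'(0)}. \tag{4}$$
For $\rho=\infty$ we take $b=1$, so that $E_\infty=[1,\infty)$.

The harmonic measures of $[\alpha,\infty)$ and $[\alpha,\alpha']$ are, respectively,
$$\frac2\pi\operatorname{Re}\arcsin\frac\zeta\alpha,\qquad \frac1{\alpha\mathbf K(\alpha/\alpha')}\operatorname{Re}\int_0^\zeta\frac{d\mu}{\sqrt{(1-\mu^2/\alpha^2)(1-\mu^2/\alpha'^2)}},$$
where $\mathbf K(k)$ is the complete elliptic integral of the first kind with modulus $k$. By monotonicity,
$$s_\infty=\frac\pi2,\qquad \frac\pi2(2-b)\le s_\rho\le(2-b)\,\mathbf K\Big(\frac{2-b}{2+b}\Big). \tag{5}$$
For $\rho=5$ we have $b=0.4645\ldots$, and (5) gives $2.41<s_5<2.72$.

## 3. Error analysis

### 3.1. The order barrier

Our main result is the following.

**Proposition 3.1.** *Let $1<\rho\le\infty$.*

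*(i) If $0<s<s_\rho$, there is a background spanned by $N\le C\log^2M$ elements of $\mathcal M_\rho$ with $\Delta\le Ch^s$ and $\Lambda\le C$. For this background, every normalized kernel and every $\xi\ge1$,*
$$\|u^{true}-u^\star_\xi\|_{L^2}\le C\,(h^s+\|\mathbf e\|_M)\qquad\text{for all }u^{true}\in\mathcal M_\rho,\ \mathbf e\in\mathbb R^M.$$

*(ii) If $s>s_\rho$, there is $c>0$ with the following properties. Every linear estimator with $\sup_{u\in\mathcal M_\rho}\|u-Ru\|_{L^2}\le h^s$ has $\|R\|\ge h^{-c}$. Every background with $\Delta\le h^s$ has $\Lambda\ge h^{-c}$.*

**Remark 3.2.** For a fixed background, adapting $\xi$ and the kernel cannot remove the instability. Suppose that $u^{true}=0$ and that the noise is the trace of some $z\in\mathcal Z_N$. Then (1) returns $z$ for every $\xi$ and every kernel. Under any selection rule, the worst-case error at noise level $\delta$ is thus at least $\Lambda\delta$.

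### 3.2. The error beyond the barrier

With $q=2s/\pi$, we set
$$\Phi(s)=\begin{cases}s,&0<s\le\pi/2,\\ \sqrt{q-1}+q\arcsin(q^{-1/2}),&s>\pi/2.\end{cases}$$

**Proposition 3.3.** *(i) For every fixed $s>0$,*
$$\mathcal E_\infty(h,h^s)=h^{\Phi(s)+o(1)}\qquad(h\to0).$$
*APBDW attains this rate with $N\le C\log^2M$ and any $\xi\ge1$.*

*(ii) For every $1<\rho\le\infty$ there is $A=A(\rho)$ such that, for every fixed $s\ge1$,*
$$h^{A\sqrt s}\le\mathfrak m_\rho(h,h^s)\le\mathcal E_\rho(h,h^s)\le h^{\Phi(s)+o(1)}.$$
*The lower bound on the linear error remains valid if the noise is restricted to $\max_m|e_m|\le h^s$.*

**Remark 3.4.** If $\mathcal Z_N\subset\mathcal U$, testing the definition [17, (26b)] on $\mathcal Z_N$ gives $C_{N,\mathcal X_M}\ge\Lambda^2/4$. By (3) and Proposition 3.3(ii), for $s>A^2$,
$$\Delta\le h^s\quad\Longrightarrow\quad C_{N,\mathcal X_M}^{1/2}\ge\tfrac18\,h^{-s+A\sqrt s}.$$
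The stability constant therefore cancels all but $O(\sqrt s)$ of the $s$ orders gained by the background.

### 3.3. The model without relaxation

**Proposition 3.5.** *For every $s>0$,*
$$\|u-u'\|_{L^2}\le C\,(\|u-u'\|_M+h^s)\qquad\text{for all }u,u'\in\mathcal M_\infty.$$
*Consequently, if $u^{true}\in\mathcal M_\rho$ and $\hat u\in\mathcal M_\rho$ minimizes $\|\hat u-\mathbf y\|_M$ up to $h^s$, then $\|u^{true}-\hat u\|_{L^2}\le C(h^s+\|\mathbf e\|_M)$.*

For example, take unrestricted contrast and noise level $h^{10}$. The nonlinear estimate has error $O(h^{10})$, while the best linear error is $h^{4.91\ldots+o(1)}$. We make no claim about the cost of computing $\hat u$.

## 4. Upper bounds

The proofs of Propositions 3.1(i) and 3.5 rest on four lemmas.

### 4.1. Estimates away from the cross points

**Lemma 4.1.** *Let $v\in\mathcal K_\infty$.*

*(a) Let $Q$ be a block and $x\in\overline Q\cap\overline\Omega$, with $d(x)>0$. Then $v|_Q$ extends harmonically to the disc $B(x,d(x)/20)$, with modulus at most $3$.*

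*(b) For $0<\epsilon<1$ and $s>0$, we have $\|v\|_{L^2(\Omega\cap\{d>h^{1-\epsilon}\})}\le C(\|v\|_M+h^s)$.*

*Proof.* By convexity, it suffices to prove (a) for $u\in\mathcal M_\infty$. Suppose that the disc meets an interface, and let $x'$ be the nearest point to $x$ on that line. The larger disc $B(x',d(x)/10)$ meets no other interface. Let $\kappa_1$ be the conductivity in $Q$, let $\kappa_2$ be the one on the other side, and denote reflection in the interface by $*$. On the other side, define the extension as
$$\frac{2\kappa_2}{\kappa_1+\kappa_2}\,u(\cdot)+\frac{\kappa_1-\kappa_2}{\kappa_1+\kappa_2}\,u(\cdot^*).$$
By the transmission conditions, its values and normal derivatives match those of $u|_Q$. This proves (a).

For (b), fix an integer $k\ge s/\epsilon$. Given $x\in Q\cap\Omega$ with $d(x)>h^{1-\epsilon}$, choose a $k\times k$ array of adjacent sensors in $\overline Q$ within distance $2kh$ of $x$. Tensor interpolation on this array reproduces the Taylor polynomial of degree $k-1$ at $x$. By (a),
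$$|v(x)|\le C\max_{|x_m-x|\le2kh}|v(x_m)|+Ch^{\epsilon k}.$$
Squaring and integrating gives (b). □

### 4.2. Estimates near the cross points

For $v\in\mathcal K_\infty$, a cross point $x^\circ$ and an angle $\theta$, we set
$$g(t)=e^{-t}\,v\big(x^\circ+\tfrac16e^{-t+i\theta}\big),\qquad G(\zeta)=\int_0^\infty e^{\zeta t}g(t)\,dt\quad(\operatorname{Re}\zeta<1).$$
By Lemma 4.1(a), every derivative of $g$ in $(t,\theta)$ is $O(e^{-t})$ on each closed quadrant, uniformly in $v$. Moreover,
$$\|v\|^2_{L^2(B(x^\circ,e^{-T}/6))}=\frac1{36}\int_0^{2\pi}\|g\|^2_{L^2(T,\infty)}\,d\theta. \tag{6}$$

We say that a closed set $F\subset[1,\infty)$ *carries* $v$ if every such $G$ continues analytically to $\mathbb C\setminus F$ and satisfies
$$|G(\zeta)|\le C_0\max\{1,\operatorname{dist}(\zeta,F)^{-5}\}. \tag{7}$$
Here $C_0\ge1$ is the absolute constant provided by the next proof. The property is preserved by convex combinations and by enlarging $F$.

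**Lemma 4.2.** *Every $u\in\mathcal M_\rho$ is carried by a subset of $E_\rho\cup\{1,3,5,\dots\}$ that has at most nine points in each interval $[2k-1,2k+1)$.*

*Proof.* Fix a cross point and write $u=u(t,\theta)$. Put $\lambda=\zeta-1$ and $U(\theta)=\int_0^\infty e^{\lambda t}u(t,\theta)\,dt=G(\zeta)$. In each quadrant $u_{tt}+u_{\theta\theta}=0$. Hence, for $\operatorname{Re}\lambda<0$,
$$U''+\lambda^2U=f:=u_t(0,\cdot)-\lambda u(0,\cdot),\qquad |f|\le C(1+|\lambda|).$$
Both $U$ and $\kappa U'$ are continuous in $\theta$. With indices modulo $4$, let $\kappa_j$ be the conductivity on $j\pi/2<\theta<(j+1)\pi/2$. Put
$$U_j=U(j\pi/2),\qquad p_j=\frac{\kappa_j}{\kappa_{j-1}+\kappa_j},\qquad Y=e^{\pi|\operatorname{Im}\lambda|/2}.$$

On the two arcs adjacent to $j\pi/2$, multiply the equation by $\lambda^{-1}\sin\lambda(\pi/2-|\theta-j\pi/2|)$ and integrate by parts. Add the two results with weights $p_j$ and $1-p_j$. The fluxes cancel, and
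$$p_jU_{j+1}+(1-p_j)U_{j-1}-\cos(\pi\lambda/2)\,U_j=f_j(\lambda), \tag{8}$$
where $f_j$ is entire and $|f_j|\le CY$.

The stochastic matrix defined by the first two terms of (8) exchanges even and odd indices. Its eigenvalues are $\pm1$ and $\pm\chi$, where $\chi^2$ is the product of the determinants of its two $2\times2$ blocks:
$$\chi^2=\frac{(\kappa_0\kappa_2-\kappa_1\kappa_3)^2}{(\kappa_0+\kappa_1)(\kappa_1+\kappa_2)(\kappa_2+\kappa_3)(\kappa_3+\kappa_0)}.$$
By Cauchy–Schwarz, the denominator is at least $(\sqrt{\kappa_0\kappa_2}+\sqrt{\kappa_1\kappa_3})^4$. Thus $|\chi|\le(\rho-1)/(\rho+1)$.

Write $|\chi|=\cos(\pi\lambda_1/2)$ with $1-b\le\lambda_1\le1$. Let
$$\Sigma=2\mathbb Z\cup(\pm\lambda_1+2\mathbb Z),\qquad \ell=\min\{1,\operatorname{dist}(\lambda,\Sigma)\}.$$
The determinant of the system (8) has modulus
$$\Big|\sin^2\frac{\pi\lambda}2\ \sin\frac{\pi(\lambda-\lambda_1)}2\ \sin\frac{\pi(\lambda+\lambda_1)}2\Big|\ge c\,\ell^4Y^4,$$
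and its cofactors are $O(Y^3)$. So each $U_j$ continues meromorphically, with $|U_j|\le C\ell^{-4}$. For $\theta=j\pi/2+\varphi$ with $0\le\varphi\le\pi/2$, we have
$$\sin\frac{\pi\lambda}2\,U(\theta)=U_j\sin\lambda\big(\tfrac\pi2-\varphi\big)+U_{j+1}\sin\lambda\varphi-\int_0^{\pi/2}\frac{\sin\lambda\varphi_<\,\sin\lambda(\frac\pi2-\varphi_>)}{\lambda}\,f\big(\tfrac{j\pi}2+\varphi'\big)\,d\varphi',$$
where $\varphi_<$ and $\varphi_>$ are the smaller and the larger of $\varphi,\varphi'$. Hence $|U|\le C\ell^{-5}$, with an absolute constant.

It remains to discard the negative points of $\Sigma$, at which $U$ is analytic. Let $\Sigma^+=\Sigma\cap[0,\infty)$ and $D=\operatorname{dist}(\lambda,\Sigma^+)$. If $\operatorname{Re}\lambda\le-D/4$, the defining integral gives $|U|\le4/D$. Otherwise, the symmetry of $\Sigma$ gives $\operatorname{dist}(\lambda,\Sigma)\ge D/2$. So (7) holds at this cross point with $F=1+\Sigma^+$. We take the union over the four cross points. □

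We denote by $F^\epsilon$ the closed $\epsilon$-neighbourhood of $F$ in $\mathbb C$.

**Lemma 4.3.** *Let $a,\vartheta\in(0,1)$, $0<\epsilon<1-a$ and $0<s<a/\vartheta$. Suppose that $F$ carries $v\in\mathcal K_\infty$ and that $\omega_{F^\epsilon}\le\vartheta$ on the line $\operatorname{Re}\zeta=a$. Then*
$$\|v\|_{L^2}\le C(\|v\|_M+h^s).$$
*The constant and the threshold for $h$ depend only on $a,\vartheta,\epsilon,s$.*

*Proof.* On the imaginary axis, $|G|\le\|g\|_{L^1}\le1$. By (7) and (H2),
$$|G(a+iy)|\le C\|g\|_{L^1}^{1-\vartheta}.$$
Let $g_2(t)=\int_t^\infty(t'-t)g(t')\,dt'$, so that $g_2''=g$. Fubini's theorem gives
$$g_2(t)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=a}e^{-\zeta t}G(\zeta)\,\frac{d\zeta}{\zeta^2}. \tag{9}$$
Therefore $\|g_2\|_{L^2(T,\infty)}\le Ce^{-aT}\|g\|_{L^1}^{1-\vartheta}$.

Let $\gamma=1-2/k$ for a large integer $k$. The $H^k$ norm of $g_2$ is uniformly bounded, so Sobolev interpolation on a half-line gives $\|g\|_{L^2(T,\infty)}\le C\|g_2\|_{L^2(T,\infty)}^\gamma$. Since $|g|\le e^{-t}$, Hölder's inequality gives $\|g\|_{L^1}\le C\|g\|_{L^2}^\gamma$. With Young's inequality, we obtain
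$$\|g\|_{L^2(T,\infty)}\le Ce^{-a\gamma T}\|g\|_{L^2}^{(1-\vartheta)\gamma^2}\le\tfrac18\|g\|_{L^2(0,\infty)}+Ce^{-s'T},\qquad s'=\frac{a\gamma}{1-(1-\vartheta)\gamma^2}.$$
Choose $k$ so that $s'>s$. By (6),
$$\|v\|_{L^2(B(x^\circ,r))}\le\tfrac18\|v\|_{L^2}+Cr^{s'}\qquad(r\le1/6).$$
We take $r=h^{s/s'}$, sum over the four cross points, and apply Lemma 4.1(b) to the rest of $\Omega$. □

### 4.3. Construction of the background spaces

**Lemma 4.4.** *Let $s>0$, and let $|\cdot|_*$ be either $\|\cdot\|_M$ or $(\|\cdot\|_{L^2}^2+\|\cdot\|_M^2)^{1/2}$. There are $u_1,\dots,u_N\in\mathcal M_\rho$, with $N\le C\log^2M$, such that:*

*(a) every $u\in\mathcal M_\rho$ satisfies $|u-\sum c_iu_i|_*\le2h^s$ for some coefficients with $|c_i|\le2$;*

*(b) $|\sum c_iu_i|_*\ge h^s\max_i|c_i|$ for all real coefficients.*

*Proof.* Partition the part of each block in $\Omega\cap\{d\ge h^{s+2}\}$ into $O(\log M)$ cells, each contained in $B(x,d(x)/40)$ for one of its points $x$. By Lemma 4.1(a), harmonic polynomials of degree $O(\log M)$ approximate every $u\in\mathcal M_\rho$ on each cell within $h^{s+2}$. The omitted discs contribute $O(h^{s+2})$ to the $L^2$ norm, and contain no sensors except possibly the cross points. Hence one subspace of $L^2\times\mathbb R^M$, of dimension $n\le C\log^2M$, approximates all pairs $(u,u|_{\mathcal X_M})$ within $Ch^{s+2}$.

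Call a family *separated* if it satisfies (b). Equivalently, each member is at distance at least $h^s$ from the span of the others. A separated family has at most $n$ members. Otherwise, a linear dependence among $n+1$ approximants would give $h^s\le C(n+1)h^{s+2}$.

Give a family of $N$ elements the score $h^{-sN}\sqrt{\det\mathbb G}$, where $\mathbb G$ is its Gram matrix for $|\cdot|_*$. Deleting a member that violates separation does not lower the score. The scores are therefore bounded, and some separated family achieves at least half of their supremum.

Let $\sum c_iu_i$ be the orthogonal projection of $u$ onto the span of this family. Appending $u$ multiplies the score by $h^{-s}|u-\sum c_iu_i|_*$. Substituting $u$ for $u_i$ multiplies it by at least $|c_i|$. Neither factor can exceed $2$, which proves (a). □

### 4.4. Proofs of the upper bounds

*Proof. (Proposition 3.1(i))* Fix $s<s'<s_\rho$. By (4), there are $a,\vartheta\in(0,1)$ with $\omega_{E_\rho}(a)<\vartheta<a/s'$. The set $F=E_\rho\cup\{1,3,\dots\}$ carries every element of $\mathcal K_\rho$.

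By (H1) and (H3), on the line $\operatorname{Re}\zeta=a$ the continuous functions $\omega_{F^\epsilon}$ decrease, as $\epsilon\downarrow0$, to $\omega_{E_\rho}\le\omega_{E_\rho}(a)$. For small $\epsilon$ they vanish at infinity on this line, because $F^\epsilon\subset\{|\arg\zeta|\le\pi/4\}$. By compactness, $\omega_{F^\epsilon}\le\vartheta$ on the whole line for some $\epsilon>0$. Lemma 4.3 gives
$$\|v\|_{L^2}\le C(\|v\|_M+h^{s'})\qquad\text{for all }v\in\mathcal K_\rho. \tag{10}$$

Let $\mathcal Z_N$ be the span of the family of Lemma 4.4 for the second norm. Then $\Delta\le4h^s$. If $z\in\mathcal Z_N$ and $|z|_*=h^s/N$, property (b) shows that $z\in\mathcal K_\rho$. Since $h^{s'}=o(h^s/N)$, inequality (10) gives $|z|_*\le C\|z\|_M$. Thus $\Lambda\le C$.

Finally, (2) shows that for every $z\in\mathcal Z_N$,
$$u^{true}-u^\star_\xi=(u^{true}-z)-R_{\mathcal Z}(u^{true}-z+\mathbf e-\eta^\star_\xi)-\eta^\star_\xi.$$
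We take $z$ from property (a) and bound $\eta^\star_\xi$ by (2). □

*Proof. (Proposition 3.5)* The field $(u-u')/2\in\mathcal K_\infty$ is carried by a set $F$ with at most $18$ points in each interval $[2k-1,2k+1)$. Let $0<\epsilon<1/2$ and $L\in\mathbb N$, and start Brownian motion on the line $\operatorname{Re}\zeta=1/2$.

The discs of $F^\epsilon$ with centres $\mu\ge L+1$ lie in $\{\operatorname{Re}\zeta\ge L\}$. This half-plane is reached before the axis with probability $1/(2L)$. For each of the at most $18L$ other centres $\mu$, the positive harmonic function $\log|(\zeta+\mu)/(\zeta-\mu)|$ is at least $\log(1/\epsilon)$ on the boundary of the disc and at most $\log3$ on the line. Hence
$$\omega_{F^\epsilon}(1/2+iy)\le\frac1{2L}+\frac{18L\log3}{\log(1/\epsilon)}.$$
Choosing $L$ and then $\epsilon$, independently of $u$ and $u'$, makes this bound as small as we wish. Lemma 4.3 gives the first claim. The second follows from $\|u^{true}-\hat u\|_M\le2\|\mathbf e\|_M+h^s$. □

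## 5. Lower bounds

We construct combinations of exact solutions whose $L^2$ mass is hidden between a cross point and the nearest sensors.

### 5.1. Singular solutions

In this section we use the coordinates $x=x^\circ+3e^{-t+i\theta}$ about $x^\circ=(1/3,1/3)$, so that $t>0$ on $\Omega^{bk}$. For $\lambda\in\mathbb C$ and $0\le\varphi\le\pi/2$, let
$$\phi_\lambda(\varphi)=\tfrac12\big[\sin\lambda(\tfrac\pi2-\varphi)+\sin\lambda\varphi\big],\qquad \phi_\lambda(\tfrac\pi2+\varphi)=\tfrac12\big[\sin\lambda(\tfrac\pi2-\varphi)-\sin\lambda\varphi\big], \tag{11}$$
and extend by $\phi_\lambda(\theta+\pi)=-\phi_\lambda(\theta)$.

For real $\lambda>0$ with $\lambda\notin2\mathbb Z$, put $u_\lambda=e^{-\lambda t}\phi_\lambda(\theta)$. This is Kellogg's checkerboard solution [11]. Direct differentiation shows that it satisfies the transmission conditions for
$$\kappa=\begin{cases}1+\cos(\pi\lambda/2)&\text{in the first and third quadrants},\\1-\cos(\pi\lambda/2)&\text{in the other two}.\end{cases}$$
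Since $|u_\lambda|\le1$, it belongs to $\mathcal M_\rho$ whenever $1+\lambda\in E_\rho$.

Set $T=\log(9/h)$. Every sensor other than $x^\circ$ has $0<t\le T$. Also, $M^{-1}\sum_{x_m\ne x^\circ}|x_m-x^\circ|^{-2}\le CT$. So, if $v(x^\circ)=0$,
$$\|v\|_M\le C\sqrt T\max_{0\le t\le T,\ \theta}|e^{-t}v(t,\theta)|. \tag{12}$$

**Lemma 5.1.** *Fix a simple closed, piecewise smooth contour $\Gamma$ surrounding $0$. Let $H(\zeta)=\sum_j\alpha_j/(\zeta_j-\zeta)$ be a finite sum with real $\alpha_j$, whose poles $\zeta_j\in E_\rho$ lie inside $\Gamma$ and are not odd integers. Set*
$$v=\sum_j\alpha_ju_{\zeta_j-1},\qquad \beta=\max_{\zeta\in\Gamma}|H(\zeta)|\max\{1,e^{-T\operatorname{Re}\zeta}\}.$$
*Then $v\in(\sum_j|\alpha_j|)\,\mathcal K_\rho$. For large $T$, with constants depending only on $\Gamma$,*
$$\max_{0\le t\le T,\ \theta}|e^{-t}v|\le C\beta,\qquad \sqrt T\,\|v\|_{L^2}\ge c\,|H(-1/T)|-C\beta.$$

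*Proof.* The function $\phi_{\zeta-1}(\theta)$ is entire in $\zeta$. The first bound therefore follows from
$$e^{-t}v=-\frac1{2\pi i}\oint_\Gamma H(\zeta)\,e^{-\zeta t}\phi_{\zeta-1}(\theta)\,d\zeta.$$
For the second, let $\zeta_0=-1/T$, $t_0=\log9$ and $\psi(\zeta)=e^{(\zeta_0-\zeta)t_0}\phi_{\zeta-1}(\theta)$. The residue theorem gives
$$\int_{t_0}^\infty e^{\zeta_0t}e^{-t}v\,dt=\sum_j\frac{\alpha_j\psi(\zeta_j)}{\zeta_j-\zeta_0}=H(\zeta_0)\phi_{\zeta_0-1}(\theta)-\frac1{2\pi i}\oint_\Gamma\frac{H(\zeta)\psi(\zeta)}{\zeta-\zeta_0}\,d\zeta.$$
The last term is $O(\beta)$. On the first quadrant, $|\phi_{\zeta_0-1}|\ge1/4$ for large $T$, because $|\phi_{-1}|\ge1/2$ there. The disc $\{t>t_0\}$ lies in $\Omega$. By Cauchy–Schwarz, the left side has $L^2(d\theta)$ norm at most $C\sqrt T\|v\|_{L^2}$. □

### 5.2. Proof of the barrier

*Proof. (Proposition 3.1(ii))* Fix $s_\rho<s'<s$. By (H1), we can choose a finite union $E\subset E_\rho$ of compact intervals, containing no odd integer, such that $\omega=\omega_E$ satisfies
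$$s'\omega'(0)\ge1+4\epsilon\qquad\text{for some }0<\epsilon\le1/2. \tag{13}$$

*Step 1: the poles.* Choose $n$ and $\zeta_1,\dots,\zeta_n\in E$ to maximize
$$e^{s'Tn}\prod_{i<j}\Big|\frac{\zeta_i-\zeta_j}{\zeta_i+\zeta_j}\Big|.$$
Each factor of the product is at most a fixed number below $1$. Hence a maximizer exists, and $n\le CT$. Let $B(\zeta)=\prod_j(\zeta_j-\zeta)/(\zeta_j+\zeta)$. Adding or deleting one point shows that
$$|B|\le e^{-s'T}\ \text{ on }E,\qquad \prod_{i\ne j}\Big|\frac{\zeta_i-\zeta_j}{\zeta_i+\zeta_j}\Big|\ge e^{-s'T}\ \text{ for every }j. \tag{14}$$
By (H2), $\log|B|\le-s'T\omega$ in the right half-plane. Differentiating at $0$ gives $2n\ge\sum_j2/\zeta_j\ge s'T\omega'(0)>T$. Thus $k=\lfloor\epsilon T\rfloor$ satisfies $\epsilon T/2\le k\le n$. Define
$$H(\zeta)=\frac{e^{-s'T}}{B(\zeta)}\prod_{j\le k}\frac{\zeta_j}{\zeta_j+\zeta}.$$
The poles of the last product cancel against zeros of $1/B$. So $H$ has simple poles at the $\zeta_j$ only, and it vanishes at infinity. By (14), its residues have modulus at most $2\max E$. Since $n\le CT$, we conclude that
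$$\sum_j|\alpha_j|\le CT,\qquad H(-1/T)\ge e^{-s'T}B(1/T)\ge c\,e^{-s'T}. \tag{15}$$

*Step 2: the contour.* Write $\mu=\max E$. On a circle $|\zeta|=L$ of sufficiently large fixed radius,
$$e^{s'T}|H(\zeta)|\le\Big(\frac{L+\mu}{L-\mu}\Big)^n\Big(\frac\mu{L-\mu}\Big)^k\le e^{-2T}.$$
Let $\Gamma$ be the boundary of $\{|\zeta|<L,\ \operatorname{Re}\zeta>-a\}$, where $0<a\le1/2$ is still to be chosen.

Consider a point $\zeta=-a+iy$ with $|y|\le L$. The function $\omega(a+iy)/a$ is smooth, and even in both $a$ and $y$. Hence
$$\omega(a+iy)\ge\omega'(0)a-C_1a(a^2+y^2).$$
We also have $\log|\zeta_j/(\zeta_j+\zeta)|\le2a-c_1y^2$. The positive constants $C_1,c_1$ do not depend on $a$ or $T$. Using $|1/B(-a+iy)|=|B(a+iy)|$ and (13), we obtain
$$\begin{aligned}\frac1T\log\big(e^{s'T}|H(\zeta)|e^{aT}\big)&\le a-s'\omega'(0)a+s'C_1a(a^2+y^2)+2\epsilon a-\tfrac12\epsilon c_1y^2\\&\le-2\epsilon a+s'C_1a^3+\big(s'C_1a-\tfrac12\epsilon c_1\big)y^2.\end{aligned}$$
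For a small fixed $a$, the right side is at most $-\epsilon a$. Together with the bound on the circle, this gives $\beta\le e^{-(s'+\epsilon a)T}$.

*Step 3: conclusion.* Let $s''=\min\{s,s'+\epsilon a\}$, so that $s''>s'$. Apply Lemma 5.1 and divide $v$ by the bound $CT$ in (15). In view of (12), we obtain $w\in\mathcal K_\rho$ with
$$\|w\|_M\le h^{s''},\qquad \|w\|_{L^2}\ge c\,T^{-3/2}h^{s'}.$$
We now use the last two inequalities of (3) with $\delta=h^{s''}$. Under the respective hypotheses, they show that $\|R\|$ and $\Lambda$ are at least $h^{-(s''-s')/2}$ for small $h$. □

**Remark 5.2.** One unknown parameter already produces a barrier. Consider the family $\{\pm u_\lambda:\lambda_-\le\lambda\le\lambda_+\}$, with $0<\lambda_-<\lambda_+<2$. At $x^\circ$, the transform of $u_\lambda$ is $G(\zeta)=18^{-\lambda}\phi_\lambda(\theta)/(1+\lambda-\zeta)$. At the other cross points $\chi=0$, so the poles are integers. The family is therefore carried by the union of $[1+\lambda_-,1+\lambda_+]$ and the positive integers. The proof of Proposition 3.1 applies with this interval in place of $E_\rho$, and the critical order is exactly
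$$(1+\lambda_-)\,\mathbf K\Big(\frac{1+\lambda_-}{1+\lambda_+}\Big).$$

## 6. Conclusions

For the thermal block with unknown conductivities and unknown bounded boundary data, we identified the critical order of stable linear estimation from equispaced sensors. Up to that order, APBDW with a very small background is stable and accurate. Beyond it, further accuracy costs a power of $M$ in noise amplification. Nonlinear least squares on the same data avoids this loss.

Three questions remain. We do not decide whether the endpoint order $s=s_\rho$ can be attained stably. For finite contrast, we determine the exponent beyond the barrier only up to constant factors. Finally, our lower bounds use boundary data that vary with the conductivity, so they do not cover the prescribed-flux experiment of [17].

## Appendix A. Proof of the error law

This appendix proves Proposition 3.3. Section A.1 reduces it to the modulus $\mathfrak m_\rho$. Sections A.2 and A.3 compute the modulus for unrestricted contrast, and section A.4 treats arbitrary contrast.

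### A.1. Reduction to the modulus

Let $\delta=h^s$, and take the background of Lemma 4.4 for the seminorm $\|\cdot\|_M$. Property (b) ensures that $\Lambda<\infty$. Let $u\in\mathcal M_\rho$, $\|\mathbf e\|_M\le\delta$ and $\xi\ge1$, and let $z$ be the approximant in property (a).

By (2), $\|\eta^\star_\xi\|_\infty\le3\delta$ and $\|z^\star_\xi-z\|_M\le6\delta$. By (a) and (b), the coefficients of $z^\star_\xi$ have modulus at most $8$. Hence
$$u-z^\star_\xi\in(8N+1)\mathcal K_\rho,\qquad\|u-z^\star_\xi\|_M\le8\delta.$$
Constant fields show that $\mathfrak m_\rho(h,\delta)\ge\delta$. It follows that
$$\|u-u^\star_\xi\|_{L^2}\le(8N+11)\,\mathfrak m_\rho(h,\delta).$$
Thus $\mathfrak m_\rho\le\mathcal E_\rho\le C\log^2M\cdot\mathfrak m_\rho$, and it suffices to estimate $\mathfrak m_\rho$.

For $s\le\pi/2$, inequality (10) gives $\mathfrak m_\infty(h,h^s)=h^{s+o(1)}$. In sections A.2 and A.3 we assume $s>\pi/2$, so that $q=2s/\pi>1$.

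### A.2. Upper bound for unrestricted contrast

On $\mathcal D=\{\operatorname{Re}w>0\}\setminus(0,1]$, define
$$W(w)=\operatorname{Re}\Big[q\arcsin\frac1w+\sqrt{w^2-1}-w\Big], \tag{A.1}$$
with the principal arcsine and $\sqrt{w^2-1}\sim w$ at infinity. This function is bounded and harmonic. Away from $w=0$, its boundary values are $0$ on the imaginary axis and $s-w$ on the slit. In particular, $W\ge0$.

For $w>1$, the derivative of $w+W(w)$ is $(w-q/w)/\sqrt{w^2-1}$. Hence, with $w_0=\sqrt q$,
$$\min_{w\ge1}\,(w+W(w))=w_0+W(w_0)=\Phi(s)\le s. \tag{A.2}$$

Let $v\in\mathcal K_\infty$ with $\|v\|_M\le h^s$. Fix $0<\epsilon<1$, define $T$ by $e^{-T}/6=h^{1-\epsilon}$, and use the notation of section 4.2. By Lemma 4.1(b), the $L^2$ norm of $g$ on $(0,T)\times(0,2\pi)$ is $O(h^s)$. All derivatives of $g$ are bounded on each quadrant. The Gagliardo–Nirenberg inequality on rectangles of unit length therefore gives
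$$|g(t)|\le Ch^{s(1-\epsilon)}\le Ce^{-sT}\qquad(0\le t\le T), \tag{A.3}$$
uniformly in $\theta$.

The set $[1,\infty)$ carries $v$. In (9) with $a=1/2$, we deform the line to the boundary $\Gamma_r$ of the $r$-neighbourhood of $[1,\infty)$, where $r\le1/2$. Differentiating twice, we find
$$g(t)=\frac1{2\pi i}\int_{\Gamma_r}e^{-\zeta t}G(\zeta)\,d\zeta.$$
This continues $g$ analytically to $\operatorname{Re}t>0$. The choice $r=1/(2|t|)$ and (7) give $|e^tg(t)|\le C|t|^5$ for $\operatorname{Re}t\ge1$.

Put $t=1+(T-1)w$ and $\Psi(w)=t^{-5}e^tg(t)$. Then $|\Psi|\le C$ in the right half-plane. By (A.3), $|\Psi(w)|\le Ce^{-(T-1)(s-w)}$ on the slit. The maximum principle in $\mathcal D$, with the two exceptional boundary points $0$ and $\infty$, yields $|\Psi|\le Ce^{-(T-1)W}$.

For real $w\ge1$, (A.2) and $W\ge0$ give $w+W(w)\ge(1-\epsilon)\Phi(s)+\epsilon w$. So
$$|g(t)|\le Ct^5e^{-\epsilon t}\,e^{-(1-\epsilon)\Phi(s)T}\qquad(t\ge T).$$
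By (6) and Lemma 4.1(b), $\|v\|_{L^2}\le Ch^{(1-\epsilon)^2\Phi(s)}$. Since $\epsilon$ is arbitrary and $\mathcal K_\rho\subset\mathcal K_\infty$, this proves the upper bounds in both parts of Proposition 3.3.

### A.3. Lower bound for unrestricted contrast

We first write $W$ as the potential of a positive measure:
$$W(w)=\int_0^1\log\Big|\frac{w+\mu}{w-\mu}\Big|\ \frac{q-\mu^2}{\pi\mu\sqrt{1-\mu^2}}\,d\mu. \tag{A.4}$$
Both sides are real parts of functions analytic in $\mathcal D$, real on $(1,\infty)$ and vanishing at $+\infty$. Their derivatives agree for $w>1$, because
$$\int_0^1\frac{d\mu}{(w^2-\mu^2)\sqrt{1-\mu^2}}=\frac\pi{2w\sqrt{w^2-1}}.$$
This proves (A.4). By monotone convergence, the integral in (A.4) equals $s-w$ on $(0,1]$.

Fix a small $\epsilon>0$. Truncate the logarithm in (A.4) at height $L$, and restrict the measure to $[1/L,1]$. The resulting continuous functions increase with $L$. By compactness, one of them exceeds $s-w-\epsilon$ on $[\epsilon,1]$. We approximate the restricted measure by finitely many atoms with rational masses of common denominator $k$. This gives a finite product $B(w)=\prod_j(w-\mu_j)/(w+\mu_j)$, with possibly repeated $\mu_j\in(0,1]$, such that
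$$|B(w)|^{1/k}<e^{-(s-\operatorname{Re}w-\epsilon)}\ \text{ on }[\epsilon,1],\qquad B(w_0)^{1/k}\ge e^{-W(w_0)-\epsilon}. \tag{A.5}$$
By continuity, the first inequality holds in a complex neighbourhood of $[\epsilon,1]$. Neither $B$ nor $k$ depends on $h$.

We now use the coordinates of section 5.1, with $T=\log(9/h)$ and $T'=T/(1-\epsilon)$. Define
$$f(t)=(1+t)^{-2}\,B(\epsilon+t/T')^{\lfloor T'/k\rfloor}.$$
For large $T$, this function is analytic on $\operatorname{Re}t\ge-1/2$ and bounded there by $|1+t|^{-2}$. Laplace inversion on the line $\operatorname{Re}t=-1/2$ gives
$$f(t)=\int_0^\infty e^{-\lambda t}\alpha(\lambda)\,d\lambda,\qquad \alpha\text{ real},\quad|\alpha(\lambda)|\le Ce^{-\lambda/2}.$$
Hence $v=\int_0^\infty\alpha(\lambda)u_\lambda\,d\lambda$ lies in a fixed multiple of the uniform closure of $\mathcal K_\infty$, and $v(x^\circ)=0$.

By (11), on each quadrant $v$ is a fixed linear combination of the four values $f(t\pm i\varphi)$ and $f(t\pm i(\pi/2-\varphi))$. For $0\le t\le T$, the first part of (A.5) gives $|e^{-t}v|\le Ce^{-T'(s-2\epsilon)}$. By (12),
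$$\|v\|_M\le C\sqrt T\,h^{s-2\epsilon}.$$

Let $t_*=T'(w_0-\epsilon)$. The second part of (A.5) and (A.2) give $e^{-t_*}f(t_*)\ge cT^{-2}e^{-T'\Phi(s)}$. As $T\to\infty$,
$$\frac{f(t_*+\tau)}{f(t_*)}\to e^{\gamma\tau},\qquad\gamma=\frac{B'(w_0)}{kB(w_0)}>0,$$
locally uniformly in $\tau\in\mathbb C$. Therefore $v(t_*+\tau,\theta)/f(t_*)$ tends to $e^{\gamma\tau}\phi_{-\gamma}(\theta)$, which is not identically zero. Integrating over $0\le\tau\le1$ and $\theta$, we get
$$\|v\|_{L^2}\ge cT^{-2}h^{\Phi(s)/(1-\epsilon)}.$$
For small $h$, the field $h^{3\epsilon}v$ lies in the closure of $\mathcal K_\infty$ and has $\|h^{3\epsilon}v\|_M\le h^s$. Thus
$$\mathfrak m_\infty(h,h^s)\ge h^{\Phi(s)/(1-\epsilon)+4\epsilon}.$$
This completes the proof of Proposition 3.3(i).

### A.4. Lower bound for arbitrary contrast

Let $b_0=\min\{b,1/2\}$. For an integer $J\ge2$, set
$$p(\zeta)=A_0\Big(1-\frac\zeta4\Big)\prod_{j=1}^J\Big(1-\frac\zeta{2j^2}\Big).$$
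The $J+1$ zeros of $p$ are distinct even integers. The closed intervals of radius $b_0$ about them are disjoint, lie in $E_\rho$, and contain no odd integer.

We claim that $A_0\ge1$ can be chosen, independently of $J$, so that $|p|\ge2$ at the endpoints of these intervals. For $0<\zeta\le2J^2+b_0$, the product formula for the sine gives
$$|p(\zeta)|\ge A_0\,\Big|\Big(1-\frac\zeta4\Big)\frac{\sin(\pi\sqrt{\zeta/2})}{\pi\sqrt{\zeta/2}}\Big|.$$
The factor multiplying $A_0$ is nonzero at every endpoint, and it tends to $b_0/8$ along $\zeta=2j^2\pm b_0$. This proves the claim.

The polynomial $p$ changes sign across each interval. For $y\in[-1,1]$, the equation $p=y$ therefore has exactly one simple root in each interval and no other roots. By compactness, $|p'|\ge c_J>0$ at all these roots.

Let $T=\log(9/h)$ and $n=\lceil10JT\rceil$, and let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$. We apply Lemma 5.1 to $H=1/(\mathsf T_n\circ p)$ and $\Gamma=\{|\zeta|=8J^2\}$. Three estimates are needed.

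- At the zeros of $\mathsf T_n$ we have $|\mathsf T_n'|\ge n$. Hence $\sum_j|\alpha_j|\le(J+1)/c_J$.
- On $\Gamma$ we have $|p|\ge3^J$, and $|\mathsf T_n(y)|\ge|y|^n/2$ for $|y|\ge2$. Hence $\beta\le2\cdot3^{-Jn}e^{8J^2T}\le2e^{-2J^2T}$.
- We have $1\le p(-1/T)\le p(-1)\le A_1$, with $A_1$ independent of $J$. Hence $H(-1/T)\ge(2A_1)^{-n}\ge e^{-A_2JT}$, where $A_2=11\log(2A_1)$.

For fixed $J\ge A_2$ and small $h$, Lemma 5.1 yields, after division by $(J+1)/c_J$, a field $w\in\mathcal K_\rho$ with
$$\max_m|w(x_m)|\le h^{J^2},\qquad\|w\|_{L^2}\ge h^{(A_2+1)J}.$$
The choice $J=\lceil A_2\sqrt s\rceil$ gives the lower bound in Proposition 3.3(ii), with $A=2A_2(A_2+1)$. The noise $\mathbf e=-w$ used in (3) is then bounded by $h^s$ at every sensor. □
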